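# Sharp error rates for approximate cross-validated mean estimates in Bayesian hierarchical regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation of a Bayesian hierarchical regression model becomes cheap when the variance parameters are held at their full-data posterior means. Zhang, Daniels, Li and Bao call this procedure AXE. They state an error of $O_P(n_j/N)$ when a cluster of $n_j$ out of $N$ observations is held out and its design rows are identical. We find sharp rates for Gaussian linear mixed models with finitely many identifiable covariance parameters. The rows need not be identical, the random effects may be dependent, and the priors need no smoothness. With $J$ clusters and a bounded number of covariates per cluster, the posterior mean of the residual scale moves by $O_P(\sqrt{n_j}/N)$, and that of the random-effect covariance by $O_P(1/J+\sqrt{n_j}/N)$. For independent clusters of comparable size, the AXE error is $O_P(J^{-3/2})$, improving on $O_P(J^{-1})$. We prove matching lower bounds. They also show that the rate $n_j/N$ for the covariance is false in unbalanced designs.

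## 1 Introduction

Predictions from a Bayesian hierarchical regression model are often needed for a new cluster, such as a new patient or county. The matching form of cross-validation (CV) is leave-one-cluster-out CV (LCO-CV). Carrying it out manually (MCV) takes one posterior simulation per cluster.

Zhang et al. (2020) avoid these refits. Building on Kass and Steffey (1989), they fix the random-effect covariance $\Sigma$ and the residual standard deviation $\phi$ at their full-data posterior means, so that each fold reduces to penalized least squares. Their Theorem 2.1 states that deleting cluster $j$ changes both posterior means by a relative amount $O_P(n_j/N)$. Their Corollary 2.2 gives the same rate for the resulting AXE prediction. Both results assume identical design rows within a cluster. The authors suggest that this assumption is stronger than needed and that the bound for $\phi$ can be narrowed (their Remarks 2 and 5).

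We confirm both suggestions and correct the rate for $\Sigma$. Our contributions are (1) finite-sample bounds in every moment, without identical rows and uniformly over priors on a compact set, (2) faster rates for $\phi$, for $\Sigma$ when the held-out cluster is large, and for the AXE prediction, (3) a bound and an exact leading term for general variance-component designs, (4) an extension to all proper priors in variance-component models, and (5) matching lower bounds. The lower bounds give a counterexample to the stated rate for $\Sigma$ when the held-out cluster is small.

Section 2 sets up the model and states the bounds. Section 3 compares them with earlier work. Section 4 applies them to specific models and shows that the rates are attained. Section 5 discusses their scope, and Appendix A contains the proofs.

## 2 Accuracy of approximate cross-validation estimates

Sections 2.1 and 2.2 describe the model and our conditions. Section 2.3 gives the main theorem. Sections 2.4 and 2.5 treat more general designs and priors.

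The observations $Y\in\mathbb R^N$ are partitioned into $J$ nonempty folds. Fold $j$ has index set $s_j$ and size $n_j$, and the subscripts $s_j$ and $-s_j$ select test and training rows. We put
$$r_j=\max\{1,\operatorname{rank}X_{s_j}\}\le n_j,\qquad \Delta_j g=E(g\mid Y)-E(g\mid Y_{-s_j}).$$
A prime denotes transposition, and $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. For a random vector or matrix, $\|Z\|_{L^p}=(E\|Z\|^p)^{1/p}$. As in Zhang et al., probabilities refer to the joint law of the parameters and the data.

### 2.1 The model and the plug-in estimate

Let $X=[X_1\ X_2]$ be a fixed design with $P=P_1+P_2$ columns, and let
$$Y\mid\beta,\phi\sim N(X\beta,\phi^2I),\qquad \beta\mid\eta\sim N\big(0,\operatorname{diag}(C,\Sigma_\eta)\big).$$
The positive-definite matrix $C$ is known. We write $v=\phi^2$ and $\psi=(\eta,v)\in\mathbb R^d$, and denote the prior of $\psi$ by $\Pi$.

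For $x\in\mathbb R^P$, typically a test row, the conditional mean of $x'\beta$ given the training data and the variance parameters is
$$m(\Sigma,v)=x'\{X_{-s_j}'X_{-s_j}+v\operatorname{diag}(C^{-1},\Sigma^{-1})\}^{-1}X_{-s_j}'Y_{-s_j}.$$
With $\hat\Sigma=E(\Sigma\mid Y)$ and $\hat\phi=E(\phi\mid Y)$, we compare
$$\hat Y^{\rm AXE}=m(\hat\Sigma,\hat\phi^2)\qquad\text{with}\qquad \hat Y^{\rm MCV}=E(x'\beta\mid Y_{-s_j}).$$

### 2.2 Conditions on the CV design

Integrating out $\beta$ gives $Y\mid\psi\sim N(0,K_\psi)$, where $K_\psi=X_1CX_1'+X_2\Sigma_\eta X_2'+vI$. Let $\ell$ and $\ell_{-j}$ be the log-likelihoods of $\psi$ for the full and training data, and let $\ell_j=\ell-\ell_{-j}$. Define
$$D(\psi,\tilde\psi)=\tfrac12\big\|K_\psi^{-1/2}(K_{\tilde\psi}-K_\psi)K_\psi^{-1/2}\big\|_F^2,$$
and define $D_{-j}$ in the same way from the training covariance matrices. If $\Sigma_\eta$ is affine in $\eta$, these are the quadratic forms in $\tilde\psi-\psi$ given by the Fisher information matrices $\mathcal I(\psi)$ and $\mathcal I_{-j}(\psi)$.

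Until Section 2.5, the prior is supported in a compact set $\Psi$. The following conditions involve a constant $B\ge1$ and are required for all $\psi,\tilde\psi\in\Psi$.

**(A1)** The value $v$ and the eigenvalues of $\Sigma_\eta$ lie in $[1/B,B]$, and $\|\Sigma_\eta-\Sigma_{\tilde\eta}\|\le B|\eta-\tilde\eta|$.

**(A2)** $P_2\le BJ$, and $D_{-j}(\psi,\tilde\psi)\ge B^{-1}\{J|\eta-\tilde\eta|^2+N|v-\tilde v|^2\}$.

Condition (A2) says that the training data carry information of order $J$ about $\eta$ and of order $N$ about $v$. Proposition 4.1 reduces it to simple checks. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $B$, $d$ and the moment order $p$. We write $a\asymp b$ if this holds in both directions.

### 2.3 Error rates under LCO-CV

**Theorem 2.1.** *Assume (A1) and (A2), where $\Psi$ is the product of a set of values of $\eta$ and a set of values of $v$. Let $\eta$ and $v$ have any independent priors on these sets. Then, for every $p\ge1$,*
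$$\big\|E(\phi\mid Y_{-s_j})^{-1}E(\phi\mid Y)-1\big\|_{L^p}\lesssim\frac{\sqrt{n_j}}{N},$$
$$\big\|E(\Sigma\mid Y_{-s_j})^{-1}E(\Sigma\mid Y)-I\big\|_{L^p}\lesssim\varepsilon_j:=\frac{\sqrt{r_j}}{J}+\frac{\sqrt{n_j}}{N}.$$

The proof is in Appendix A.2.

*Remark 1.* Identical rows give $r_j=1$. With $q$ random coefficients per cluster, $r_j\le P_1+q$ for all covariate values and cluster sizes. The theorem does not require the folds to coincide with clusters.

*Remark 2.* The bound for $\phi$ is smaller than $n_j/N$ by a factor $\sqrt{n_j}$. For bounded $r_j$, the bound for $\Sigma$ is $O(n_j/N)$ for clusters of at least average size, and $o(n_j/N)$ when $n_jJ/N\to\infty$. For much smaller clusters the rate $n_j/N$ fails; see Section 4.2.

*Remark 3.* The constants do not depend on $C$ or on the priors. The priors may be discrete or singular, and they may change with $N$.

*Remark 4.* Zhang et al. place no restriction on the form of $\Sigma$, but some restriction is needed. Suppose that $\phi$ is known, there are no fixed effects, and each cluster intercept has its own variance $\sigma_j^2$ with an independent prior. Then $E(\sigma_j^2\mid Y_{-s_j})$ is the prior mean, while $E(\sigma_j^2\mid Y)=E(\sigma_j^2\mid Y_{s_j})$. Their difference does not shrink as clusters are added.

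The prediction error has one further factor, the conditional standard deviation $\tau$ of $x'\beta$ at unit variances:
$$\tau^2=x'\{X_{-s_j}'X_{-s_j}+\operatorname{diag}(C^{-1},I)\}^{-1}x.$$

**Corollary 2.2.** *Under the conditions of Theorem 2.1, for every $x$ and every $p\ge1$,*
$$\|\hat Y^{\rm AXE}-\hat Y^{\rm MCV}\|_{L^p}\lesssim\tau\varepsilon_j.$$

The proof is in Appendix A.3.

*Remark 5.* Consider independent clusters, with $Y_{s_i}=X_{1i}\beta_1+Z_i\theta_i+e_i$ and $\Sigma=I_J\otimes G$. Both AXE and MCV predict the held-out effect $\theta_j$ by zero. We may therefore keep only the fixed-effect part $x_1$ of a test row, which gives
$$\tau^2=x_1'\Big\{C^{-1}+\sum_{i\ne j}X_{1i}'(I+Z_iZ_i')^{-1}X_{1i}\Big\}^{-1}x_1.$$
If $x_1$ is bounded and the smallest eigenvalue of the sum is at least of order $J$, then $\tau=O(J^{-1/2})$. For bounded $r_j$ and $n_j=O(N/J)$, the AXE error is then $O_P(J^{-3/2})$.

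*Remark 6.* The moment bounds control all folds together. If (A2) holds for every fold, a union bound shows that the probability of any fold exceeding $t$ times its rate in Theorem 2.1 is $\lesssim Jt^{-p}$. Simultaneous control therefore costs a factor $J^a$, for any fixed $a>0$.

### 2.4 General designs and the leading term

In crossed or nested designs, different variance components may be informed by very different numbers of effects. The relevant quantity is then the largest fraction of Fisher information that the fold carries in any direction:
$$h_j=\sup_{\psi\in\Psi}\lambda_{\max}\{I-\mathcal I(\psi)^{-1}\mathcal I_{-j}(\psi)\}.$$
In the next theorem, $\mathcal I$ and the held-out score $S_j=\nabla\ell_j$ are evaluated at the parameter that generated the data. Given that parameter, $S_j$ has mean zero and covariance $\mathcal I-\mathcal I_{-j}$.

**Theorem 2.3.** *Let $\Sigma_\eta$ be affine in $\eta$, and let (A1) hold on a compact set $\Psi$ with nonempty interior. Suppose that $\mathcal I$ is nonsingular and $h_j\le1-1/B$. Then, for every prior on $\Psi$ and every $p\ge1$,*
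$$\|\mathcal I^{1/2}\Delta_j\psi\|_{L^p}\lesssim\sqrt{h_j}.$$
*Suppose further that $B$ and the prior are fixed and that the prior has a Lebesgue density. Along any sequence of designs with $h_j\to0$ and $\lambda_{\min}(\mathcal I)\to\infty$,*
$$\mathcal I^{1/2}\Delta_j\psi=\mathcal I^{-1/2}S_j+o_P(\sqrt{h_j}).\tag{1}$$

The proof is in Appendix A.4. The density need not be continuous, and $\eta$ and $v$ need not be independent.

### 2.5 Priors with unbounded support

By a variance-component model we mean $\Sigma_\eta=\operatorname{diag}(I_{m_1}\otimes G_1,\dots,I_{m_k}\otimes G_k)$. Here $k$ and the sizes of the positive-definite matrices $G_l$ are fixed, and $\eta$ lists their free entries.

**Proposition 2.4.** *In a variance-component model, let $J\to\infty$ with $\log N=o(\sqrt J)$. Suppose that (A2) holds with a fixed constant on a neighborhood of $(\Sigma,v)=(I,1)$. Then the rates in Theorem 2.1 and Corollary 2.2 hold as $O_P$ statements for all fixed, independent, proper priors on $\eta$ and $\phi$.*

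The proof is in Appendix A.5. No prior moments are needed, so half-Cauchy priors are included. The posterior means exist with probability tending to one.

## 3 Existing results on CV approximation

The closest results are those of Zhang et al. (2020), and Table 1 compares the rates. They state the prediction error in relative form, which has the same order as the absolute error when the prediction is of order one.

**Table 1.** Error rates for bounded $r_j$. The last column takes all cluster sizes equal to $n$, in which case the earlier rate is $1/J$ in every row.

| Quantity | Zhang et al., identical rows | This paper | Equal sizes |
|---|---|---|---|
| Posterior mean of $\phi$ | $n_j/N$ | $\sqrt{n_j}/N$ | $1/(J\sqrt n)$ |
| Posterior mean of $\Sigma$ | $n_j/N$ | $1/J+\sqrt{n_j}/N$ | $1/J$ |
| AXE, general | $n_j/N$ | $\tau(1/J+\sqrt{n_j}/N)$ | $\tau/J$ |
| AXE, setting of Remark 5 | $n_j/N$ | $J^{-1/2}(1/J+\sqrt{n_j}/N)$ | $J^{-3/2}$ |

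Laplace expansions describe the plug-in error in conditionally independent hierarchical models (Kass and Steffey, 1989) and the effect of case deletion (Kass, Tierney and Kadane, 1989). Giordano and Broderick (2023) give rigorous expansions of posterior influence scores for i.i.d. data and a four times differentiable prior. Their results hold for a fixed data distribution and allow misspecification. Ours average over the prior, but allow dependent folds, very unequal cluster sizes and nonsmooth priors.

The term $\mathcal I^{-1}S_j$ in (1) is a classical one-step deletion diagnostic. See Christensen, Pearson and Johnson (1992) for mixed models, and Bindoff (2026) for a recent use in Bayesian CV. Theorem 2.3 justifies it for posterior means in general designs.

Other work concerns the computation of CV predictive densities in latent Gaussian models (Vehtari et al., 2016; Liu, Van Niekerk and Rue, 2025) and the Monte Carlo error of CV (Vehtari and Bockting, 2026). We study the error that remains when posterior means are computed exactly.

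## 4 Results for specific models

### 4.1 Clustered and spatial random effects

**Proposition 4.1.** *Assume (A1), $P_2\le BJ$, and the following.*

*(a) $\|\Sigma_\eta-\Sigma_{\tilde\eta}\|_F^2\ge J|\eta-\tilde\eta|^2/B$ on $\Psi$.*

*(b) $N-n_j-P\ge N/B$.*

*(c) If $k$ eigenvalues of $X_{2,-s_j}'X_{2,-s_j}$ are below $1/B$, then $k+P_1\le J/(4B^3)$.*

*Then (A2) holds with a constant depending only on $B$.*

The proof is in Appendix A.6. If each cluster has $q$ random coefficients and $Z_i'Z_i\succeq I/B$, then $k=q$. Condition (a) is immediate for $\Sigma=I_J\otimes G$.

Conditions (A1) and (a) also hold for the conditional autoregression $\Sigma=\sigma^2(\mathsf D-\kappa\mathsf W)^{-1}$, with $(\sigma^2,\kappa)$ unknown in a compact subset of $(0,\infty)\times(-1,1)$. Here $\mathsf W$ and $\mathsf D$ are the adjacency and degree matrices of a graph with bounded degrees and no isolated vertices. Indeed, the eigenvalues of $\Sigma$ are bounded above and below, so differences of covariances and of precisions have comparable norms. The precision is linear in $(\sigma^{-2},\kappa\sigma^{-2})$, and $\|a\mathsf D-b\mathsf W\|_F^2\ge J(a^2+b^2)$.

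### 4.2 Exact rates in the one-way model

Let $Y_{ik}=\mu+\theta_i+e_{ik}$ for $k\le n_i$, with $\mu\sim N(0,C)$ and $\Sigma=\sigma^2I_J$. We write $Z\asymp_P a$ if both $Z/a$ and $a/Z$ are $O_P(1)$.

**Proposition 4.2.** *Give $\sigma^2$ and $\phi$ any fixed, independent, proper prior densities. Let $J\to\infty$ with all $n_i\ge2$, $n_j\le N/2$ and $\log N=o(\sqrt J)$.*

*(a) $\Delta_j\phi\asymp_P\sqrt{n_j}/N$.*

*(b) If $n_j=O(N/J)$, then $\Delta_j\sigma^2\asymp_P1/J$.*

*(c) If $N=O(J)$ and $n_j=o(N)$, then $\Delta_j\sigma^2\asymp_P\sqrt{n_j}/N$.*

*(d) If half of the clusters have size 2 and half have size 3, then $\hat Y^{\rm AXE}-\hat Y^{\rm MCV}\asymp_PJ^{-3/2}$ for a test row.*

The proof is in Appendix A.7. Thus, with $r_j=1$, every term in Theorem 2.1 is attained, as is the rate in Remark 5.

For the counterexample, take $n_1=2$ and $n_2=\dots=n_J=J$, and hold out the first cluster. The hypotheses of Theorem 2.1 of Zhang et al. hold, and its stated rate for $\Sigma$ is $n_1/N\asymp J^{-2}$. By part (b), the relative change has exact order $J^{-1}$.

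### 4.3 Crossed random effects

Consider a complete $J\times n$ table, $n\ge2$, with an intercept, row variance $\sigma_1^2$ and column variance $\sigma_2^2$. Hold out one row, and assume (A1). For a direction $b$ in the space of $(\sigma_1^2,\sigma_2^2,v)$, the analysis of variance decomposition gives
$$2b'\mathcal Ib=(J-1)(n-1)\frac{b_3^2}{v^2}+(J-1)\Big(\frac{b_3+nb_1}{v+n\sigma_1^2}\Big)^2+(n-1)\Big(\frac{b_3+Jb_2}{v+J\sigma_2^2}\Big)^2+\Big(\frac{b_3+nb_1+Jb_2}{v+n\sigma_1^2+J\sigma_2^2+JnC}\Big)^2.$$
This has order $Jb_1^2+nb_2^2+Jnb_3^2$. Replacing $J$ by $J-1$ changes it by $O(1/J)$ times that amount, so $h_j\lesssim1/J$. For large $J$, Theorem 2.3 bounds the changes in the three posterior means by multiples of $1/J$, $1/\sqrt{Jn}$ and $1/(J\sqrt n)$, with no relation required between $J$ and $n$.

## 5 Discussion

In the one-way model, a cluster of two observations moves the posterior mean of $\Sigma$ by the same order as a cluster of average size. This agrees with the empirical finding of Zhang et al. that the number of clusters matters more than the fraction of data held out. With independent clusters, the variance parameters affect the prediction only through the weights of a fixed-effect estimate. This accounts for the additional factor $J^{-1/2}$ in the AXE error.

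Our results concern correctly specified Gaussian models with a fixed number of covariance parameters. They do not cover the working-response approximation that AXE uses for generalized linear mixed models.

## Appendix A: Proofs

We use two published facts about a polynomial $f$ of degree at most two in a Gaussian vector. First, $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$ (Janson, 1997, Theorem 5.10). This extends to vector-valued $f$ by Minkowski's inequality, and it implies
$$\Pr(|f|>t\|f\|_{L^2})\lesssim e^{-ct}.\tag{2}$$
Second, for scalar $f\neq0$, Carbery and Wright (2001) give
$$\Pr(|f|\le t\|f\|_{L^2})\lesssim\sqrt t.\tag{3}$$
The constants in (2) and (3) are absolute. Elsewhere, $c$ denotes a positive constant that may change from line to line.

Let $K_*=X_1CX_1'+X_2X_2'+I$. By (A1),
$$B^{-1}K_*\preceq K_\psi\preceq BK_*.\tag{4}$$
The same holds for training submatrices and convex combinations. We write $\|f\|_\psi$ for the $L^2$ norm under $Y\sim N(0,K_\psi)$.

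### A.1 Three lemmas

**Lemma A.1.** *Assume (A1). For $\psi,\tilde\psi\in\Psi$, put $\delta^2=D(\psi,\tilde\psi)-D_{-j}(\psi,\tilde\psi)$.*

*(i) We have $\ell_j(\tilde\psi)-\ell_j(\psi)=W+R$, where*
$$\|W\|_\psi=\delta,\qquad \|R\|_\psi\lesssim\delta\min(1,|\tilde\psi-\psi|)+\delta^2.$$
*If $\Sigma_\eta$ is affine, then $W=(\tilde\psi-\psi)'\nabla\ell_j(\psi)$. The same holds with $(\ell,D)$ or $(\ell_{-j},D_{-j})$ in place of $(\ell_j,\delta^2)$.*

*(ii) $0\le\delta^2\lesssim r_j|\tilde\eta-\eta|^2+n_j|\tilde v-v|^2$, and $D\lesssim P_2|\tilde\eta-\eta|^2+N|\tilde v-v|^2$.*

*(iii) If $f$ is a quadratic form in $Y$ plus a constant, then $\|f\|_{\tilde\psi}\lesssim(1+\sqrt D)\|f\|_\psi$.*

*Proof.* Under $\psi$, standardize $Y_{-s_j}$ to $\xi_1$, and the residual $Y_{s_j}-E(Y_{s_j}\mid Y_{-s_j},\psi)$ to $\xi_2$. Then $\xi=(\xi_1',\xi_2')'=LY$ is standard normal. Put $M=L(K_{\tilde\psi}-K_\psi)L'$, partitioned accordingly. By (A1) and (4), the eigenvalues of $I+M$ lie in $[B^{-2},B^2]$, and $\|M\|\lesssim\min(1,|\tilde\psi-\psi|)$. Since $2D=\|M\|_F^2$ and $2D_{-j}=\|M_{11}\|_F^2$,
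$$\delta^2=\|M_{21}\|_F^2+\tfrac12\|M_{22}\|_F^2.\tag{5}$$

(i) Under $\tilde\psi$, we have $\xi_2\mid\xi_1\sim N(F\xi_1,\Omega)$, where $F=M_{21}(I+M_{11})^{-1}$ and $\Omega=I+M_{22}-FM_{12}$. The eigenvalues of $\Omega$ also lie in $[B^{-2},B^2]$. Thus
$$\ell_j(\tilde\psi)-\ell_j(\psi)=-\tfrac12\log\det\Omega+\tfrac12\xi_2'(I-\Omega^{-1})\xi_2+\xi_2'\Omega^{-1}F\xi_1-\tfrac12\xi_1'F'\Omega^{-1}F\xi_1.$$
By (5), $\|F\|_F+\|\Omega-I\|_F\lesssim\delta$, so this expression has mean $O(\delta^2)$. Take
$$W=\xi_2'M_{21}\xi_1+\tfrac12(\xi_2'M_{22}\xi_2-\operatorname{tr}M_{22}),\tag{6}$$
which has mean zero and variance $\delta^2$. Up to constant factors, the matrices of the remaining quadratic terms are
$$I-\Omega^{-1}-M_{22}=-FM_{12}-(\Omega-I)^2\Omega^{-1},\qquad \Omega^{-1}F-M_{21}=(\Omega^{-1}-I)F-FM_{11},\qquad F'\Omega^{-1}F.$$
Each has Frobenius norm $\lesssim\delta\|M\|$, which proves the bound on $R$. In the affine case, (6) is the Gaussian score formula. The last assertion follows by taking the conditioning block to be empty.

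(ii) Write $M=M^\eta+M^v$, where $M^\eta=LX_2(\Sigma_{\tilde\eta}-\Sigma_\eta)X_2'L'$ and $M^v=(\tilde v-v)LL'$. Their operator norms are $\lesssim|\tilde\eta-\eta|$ and $\lesssim|\tilde v-v|$, and their ranks are at most $P_2$ and $N$. This bounds $D$.

The residual has the form $Y_{s_j}-X_{s_j}TY_{-s_j}$ for a matrix $T$. This linear map sends every column of $X_2$ into the column space of $X_{s_j}$. Hence the last $n_j$ rows of $M^\eta$ have rank at most $r_j$, and those of $M^v$ have rank at most $n_j$. Now use (5).

(iii) Let $G$ be the symmetric matrix of the quadratic form. The variance of $f$ under $\psi$ is $2\|K_\psi^{1/2}GK_\psi^{1/2}\|_F^2$, and by (4) it is comparable to the variance under $\tilde\psi$. By Cauchy–Schwarz, the means differ by $|\operatorname{tr}G(K_{\tilde\psi}-K_\psi)|\le\sqrt D\,\|f\|_\psi$. ∎

The next lemma lets us compute moments as though posterior draws were fixed points near the true parameter. Suppose that, for a positive-definite matrix $H$,
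$$D(\psi,\tilde\psi)\asymp D_{-j}(\psi,\tilde\psi)\asymp\rho(\psi,\tilde\psi)^2,\qquad \rho(\psi,\tilde\psi):=|H^{1/2}(\psi-\tilde\psi)|.\tag{7}$$
Let $\psi_0\sim\Pi$ generate $Y$. Given $(\psi_0,Y)$, draw $\psi_1,\dots,\psi_k$ independently, each from either the full or the training posterior. Put $\bar\rho=1+\sum_i\rho(\psi_0,\psi_i)$.

**Lemma A.2.** *Assume (A1) and (7). Let $F$ be a scalar or vector polynomial in $Y$ of degree at most two, with coefficients depending on $\psi_0,\dots,\psi_k$. Suppose that $\|F\|_{\psi_0}\le a\bar\rho^{\,q}$ whenever these parameters are held fixed. Then $\|F\|_{L^p}\lesssim a$ for every prior on $\Psi$, with a constant that may also depend on $k$ and $q$. In particular, $\|\bar\rho\|_{L^p}\lesssim1$.*

The first step below combines estimation on a net (Le Cam, 1973; Birgé, 1983) with the standard comparison between a posterior draw and an arbitrary estimator (see Xu and Raginsky, 2020, Lemma 4). The second is a change of measure in the spirit of Russo and Zou (2016).

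*Proof. Step 1: concentration.* Let $\mathcal N$ be a maximal 1-separated subset of $(\Psi,\rho)$. A ball of radius $t$ contains at most $(2t+1)^d$ of its points.

Let $\mathcal Y$ be the data set, full or training, from which $\psi_i$ is drawn. Standardize it by the corresponding block of $K_*$ to obtain $\xi$, with covariance $\tilde K_\psi\preceq BI$. By (4) and (7), $\|\tilde K_\psi-\tilde K_{\tilde\psi}\|_F\asymp\rho(\psi,\tilde\psi)$. Let $\check\psi$ minimize $\|\xi\xi'-\tilde K_b\|_F$ over $b\in\mathcal N$, and choose $b_0\in\mathcal N$ within distance 1 of $\psi_0$. If $\check\psi=b$, then
$$2\operatorname{tr}\{(\xi\xi'-\tilde K_{\psi_0})(\tilde K_b-\tilde K_{b_0})\}\ge\|\tilde K_b-\tilde K_{\psi_0}\|_F^2-\|\tilde K_{b_0}-\tilde K_{\psi_0}\|_F^2.$$
Given $\psi_0$, the left side is centered, with standard deviation $\lesssim1+\rho(b,\psi_0)$. The right side is $\gtrsim\rho(b,\psi_0)^2$ once that distance exceeds a constant. By (2) and summation over the net, $\Pr\{\rho(\check\psi,\psi_0)>t\}\lesssim e^{-ct}$. The pairs $(\psi_i,\mathcal Y)$ and $(\psi_0,\mathcal Y)$ have the same law, so the triangle inequality gives
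$$\Pr\{\rho(\psi_0,\psi_i)>t\}\lesssim e^{-ct}.\tag{8}$$

*Step 2: change of measure.* Partition $\Psi$ into Borel cells by nearest net point, and discard the cells of prior mass zero. Let $V(\psi)$ be the cell containing $\psi$, and define
$$\nu(d\psi\mid\psi_0)=e^{-\rho(\psi_0,\psi)}\,\frac{\Pi(d\psi)}{\Pi(V(\psi))}.$$
Summing over cells shows that every fixed power of $1+\rho(\psi_0,\cdot)$ has $\nu$-integral $\lesssim1$.

Let $\mathcal L_i$ be the density of the posterior with respect to $\nu$, evaluated at $\psi_i$. Let $p_\psi$ denote the density of $\mathcal Y$. By Jensen's inequality, for each cell $V$,
$$\int p_b(\mathcal Y)\,\Pi(db)\ge\Pi(V)\exp\int\log p_b(\mathcal Y)\,\Pi(db\mid V).$$
Consequently,
$$\log\mathcal L_i\le\rho(\psi_0,\psi_i)+\int\log\frac{p_{\psi_i}(\mathcal Y)}{p_b(\mathcal Y)}\,\Pi(db\mid V(\psi_i)).$$
Given $\psi_i$ alone, $\mathcal Y$ has density $p_{\psi_i}$. The cells have diameter at most 2, so by Lemma A.1(i) the integral is a quadratic polynomial with conditional $L^2$ norm $\lesssim1$. By (2) and (8), $\Pr(\log\mathcal L_i>t)\lesssim e^{-ct}$. Hence $\mathcal L=\prod_i\mathcal L_i$ satisfies $E\mathcal L^\epsilon\lesssim1$ for some $\epsilon>0$ depending only on $B$, $d$ and $k$.

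The joint law has density $\mathcal L$ with respect to the finite measure
$$\mathbb Q=\Pi(d\psi_0)\,N(0,K_{\psi_0})(dY)\prod_i\nu(d\psi_i\mid\psi_0).$$
Since $\int\mathcal L^{1+\epsilon}d\mathbb Q=E\mathcal L^\epsilon$, Hölder's inequality gives
$$E|F|^p\lesssim\Big(\int|F|^{p(1+\epsilon)/\epsilon}\,d\mathbb Q\Big)^{\epsilon/(1+\epsilon)}.$$
Under $\mathbb Q$, the law of $Y$ given all the parameters is $N(0,K_{\psi_0})$. The Gaussian moment inequality and the moment bounds for $\nu$ show that the right side is $\lesssim a^p$. ∎

From now on, $\psi_1$ comes from the full posterior and $\psi_2$ from the training posterior. We compare the two posteriors by exchanging these draws, which cancels the prior. The resulting weights have the form used by Barker (1965).

For a function $f$ on a product set $\Psi$, write $f^{kl}=f(\eta_k,v_l)$. With $\ell_+=\ell+\ell_{-j}$, define
$$4\alpha_v=(\ell_j^{11}-\ell_j^{12})+(\ell_j^{21}-\ell_j^{22}),\qquad 4\alpha_\eta=(\ell_j^{11}-\ell_j^{21})+(\ell_j^{12}-\ell_j^{22}),$$
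$$4\gamma=\ell_+^{11}+\ell_+^{22}-\ell_+^{12}-\ell_+^{21}.$$

**Lemma A.3.** *(i) Put $\Lambda=\ell_j(\psi_1)-\ell_j(\psi_2)$. For bounded $g$,*
$$\Delta_jg=E[\{g(\psi_1)-g(\psi_2)\}\tanh(\Lambda/2)\mid Y].$$
*(ii) If $\eta$ and $v$ are independent under $\Pi$, there are weights satisfying*
$$|w_v|\le|\alpha_v|+|\alpha_\eta\gamma|,\qquad |w_\eta|\le|\alpha_\eta|+|\alpha_v\gamma|$$
*such that, for all bounded functions $g$ of the indicated coordinate,*
$$\Delta_jg(v)=E[\{g(v_1)-g(v_2)\}w_v\mid Y],\qquad \Delta_jg(\eta)=E[\{g(\eta_1)-g(\eta_2)\}w_\eta\mid Y].$$

*Proof.* Given $Y$, the pair $(\psi_1,\psi_2)$ has density $\pi\propto\exp\{\ell(\psi_1)+\ell_{-j}(\psi_2)\}$ with respect to $\Pi\otimes\Pi$. If a finite group of maps $\sigma$ preserves $\Pi\otimes\Pi$, a change of variables gives
$$E(F\mid Y)=E\Big[\frac{\sum_\sigma(F\circ\sigma)(\pi\circ\sigma)}{\sum_\sigma\pi\circ\sigma}\ \Big|\ Y\Big].$$
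For (i), use the exchange of $\psi_1$ and $\psi_2$. It changes the sign of $g(\psi_1)-g(\psi_2)$ and multiplies $\pi$ by $e^{-\Lambda}$.

For (ii), exchange the two coordinates separately. Let $s=-1$ if $v_1,v_2$ are exchanged and $s=1$ otherwise, and define $t$ likewise for $\eta_1,\eta_2$. The four values of $\pi$ are proportional to $\exp(\alpha_vs+\alpha_\eta t+\gamma st)$. The weight $w_v$ is the mean of $s$ under this distribution:
$$w_v=\tanh\{\alpha_v+\chi(\alpha_\eta,\gamma)\},\qquad \chi(a,b)=\tfrac12\log\frac{\cosh(a+b)}{\cosh(a-b)}.$$
The function $\chi$ vanishes on both axes, and $0\le\partial_a\partial_b\chi\le1$. Thus $|\chi(a,b)|\le|ab|$, which bounds $w_v$. The argument for $w_\eta$ is symmetric. ∎

### A.2 Proof of Theorem 2.1

By (A2) and Lemma A.1(ii), condition (7) holds with $H=\operatorname{diag}(JI_{d-1},N)$. In particular, $|\eta_1-\eta_2|\le\bar\rho/\sqrt J$ and $|v_1-v_2|\le\bar\rho/\sqrt N$.

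Each bracket in $\alpha_v$ compares two points that differ only in $v$ and lie within distance $\lesssim\bar\rho$ of $\psi_0$. For such a pair, Lemma A.1(ii) gives $\delta\lesssim\sqrt{n_j/N}\,\bar\rho$. For the brackets in $\alpha_\eta$ it gives $\delta\lesssim\sqrt{r_j/J}\,\bar\rho$. In both cases $\delta\le\sqrt D\lesssim\bar\rho$. Parts (i) and (iii) of that lemma yield
$$\|\alpha_v\|_{\psi_0}\lesssim\sqrt{n_j/N}\,\bar\rho^{\,3},\qquad\|\alpha_\eta\|_{\psi_0}\lesssim\sqrt{r_j/J}\,\bar\rho^{\,3}.$$

To bound $\gamma$, put $K(s,t)=K_{\psi_1}+sT_1+tT_2$ on $[0,1]^2$, where $T_1=(v_2-v_1)I$ and $T_2=X_2(\Sigma_{\eta_2}-\Sigma_{\eta_1})X_2'$. Let $A_i=K^{-1/2}T_iK^{-1/2}$ and $\zeta=K^{-1/2}Y$. The log-likelihood satisfies
$$\partial_s\partial_t\ell=\tfrac12\operatorname{tr}(A_1A_2)-\zeta'A_1A_2\zeta.$$
The matrix $A_1A_2$ has rank at most $P_2\le BJ$ and norm $\lesssim\bar\rho^{\,2}/\sqrt{NJ}$. Under $\psi_0$, the covariance of $\zeta$ is at most $B^2I$. A singular value decomposition therefore bounds the $L^2$ norm of this derivative by a multiple of $\sqrt{J/N}\,\bar\rho^{\,2}$. The same argument applies to $\ell_{-j}$. Integrating over the square gives $\|\gamma\|_{\psi_0}\lesssim\sqrt{J/N}\,\bar\rho^{\,2}$.

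Lemma A.2 turns these three estimates into bounds in every $L^p$, without the powers of $\bar\rho$. By Hölder's inequality and $r_j\le n_j$,
$$\|w_v\|_{L^p}\lesssim\sqrt{\frac{n_j}N},\qquad\|w_\eta\|_{L^p}\lesssim\sqrt{\frac{r_j}J}+\frac{\sqrt{n_jJ}}N=\sqrt J\,\varepsilon_j.\tag{9}$$
Also $|\phi_1-\phi_2|\lesssim\bar\rho/\sqrt N$ and $\|\Sigma_{\eta_1}-\Sigma_{\eta_2}\|\lesssim\bar\rho/\sqrt J$. Lemma A.3(ii), with Jensen's and Hölder's inequalities, gives
$$\|\Delta_j\phi\|_{L^p}+\|\Delta_jv\|_{L^p}\lesssim\sqrt{n_j}/N,\qquad\|\Delta_j\Sigma\|_{L^p}\lesssim\varepsilon_j.\tag{10}$$
By (A1), the inverses of the training posterior means have norm at most $B$. ∎

### A.3 Proof of Corollary 2.2

The vector consisting of $\beta$ and the training errors has covariance $\Gamma=\operatorname{diag}(C,\Sigma,vI)$. Let $\Gamma_0$ be its value at $\psi_0$, and let $K_0$ be the training covariance at $\psi_0$. Define
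$$Q=\Gamma_0^{1/2}[X_{-s_j}\ I]'K_0^{-1/2},\qquad \xi=K_0^{-1/2}Y_{-s_j},\qquad t=\Gamma_0^{1/2}(x',0)',\qquad u=(I-QQ')t.$$
Then $Q'Q=I$ and $|u|^2=\operatorname{var}(x'\beta\mid Y_{-s_j},\psi_0)\le B\tau^2$.

For any $(\Sigma,v)$, put $U=\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I$ and $A=Q'UQ$. Gaussian conditioning gives $m(\Sigma,v)=t'(I+U)Q(I+A)^{-1}\xi$. Substituting $t=QQ't+u$,
$$m(\Sigma,v)-m(\Sigma_{\eta_0},v_0)=u'UQ(I+A)^{-1}\xi=u'UQ\xi+R(U),\tag{11}$$
where
$$R(U)=-u'UQA\xi+u'UQA(I+A)^{-1}A\xi.$$
Let $\hat U$ correspond to $(\hat\Sigma,\hat\phi^2)$ and $U_i$ to $\psi_i$. Write $\bar E=E(\cdot\mid\psi_0,Y)$. Then
$$\hat Y^{\rm AXE}-\hat Y^{\rm MCV}=u'(\hat U-\bar EU_2)Q\xi+R(\hat U)-\bar ER(U_2).\tag{12}$$

*The remainders.* Take another full-posterior draw $\psi_3$, and let $U^\circ$ correspond to $(\Sigma_{\eta_1},\phi_1\phi_3)$. Then $\hat U=\bar EU^\circ$. Let $U^\bullet$ be a conditionally independent copy, built from two further draws. Since $J\le N$ and $P_2\le BJ$, each $U\in\{U^\circ,U^\bullet,U_2\}$ satisfies
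$$\|U\|\lesssim\bar\rho/\sqrt J,\qquad \|A\|_F\le\|U\|_F\lesssim\bar\rho.$$

The first term of $R(\hat U)$ is $-\bar E(u'U^\circ QA^\bullet\xi)$. For fixed draws, the integrand has $L^2$ norm $\lesssim\tau\bar\rho^{\,2}/J$. By Lemma A.2, this term has $L^p$ norm $\lesssim\tau/J$.

Since $\|(I+\hat A)^{-1}\|\le B^2$, the second term is at most a constant times $\tau(\bar E\|U^\circ\|)^2\,\bar E|A^\circ\xi|$. For fixed draws, $\|A^\circ\xi\|_{\psi_0}=\|A^\circ\|_F\lesssim\bar\rho$. Lemma A.2 and Hölder's inequality again give $\tau/J$. The same estimates apply directly to $R(U_2)$.

*The linear term.* Let $U_i^\Sigma$ retain only the $\Sigma$ block of $U_i$, and let $U^v=\operatorname{diag}(0,0,I/v_0)$. By Lemma A.3(ii),
$$\hat U-\bar EU_2=\bar E\{(U_1^\Sigma-U_2^\Sigma)w_\eta\}+\{\Delta_jv-\operatorname{var}(\phi\mid Y)\}U^v.$$
Lemma A.2 gives
$$\|u'(U_1^\Sigma-U_2^\Sigma)Q\xi\|_{L^p}\lesssim\tau/\sqrt J,\qquad\|u'U^vQ\xi\|_{L^p}\lesssim\tau,\qquad\|\operatorname{var}(\phi\mid Y)\|_{L^p}\lesssim1/N.$$
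With (9) and (10), the linear term of (12) has $L^p$ norm $\lesssim\tau\varepsilon_j$. Since $1/J\le\varepsilon_j$, the corollary follows. ∎

### A.4 Proof of Theorem 2.3

Let $H$ be the Fisher information at any fixed point of $\Psi$, and let $\lambda=\lambda_{\min}(H)$. By (4), $\mathcal I(\psi)\asymp H$ on $\Psi$. Since $\delta^2\le h_jD$ and $h_j\le1-1/B$, condition (7) holds. Apply Lemma A.1(i) to the pairs $(\psi_0,\psi_1)$ and $(\psi_0,\psi_2)$, and then apply Lemma A.2. This gives
$$\|\Lambda\|_{L^p}\lesssim\sqrt{h_j},\qquad\|\Lambda-(\psi_1-\psi_2)'S_j\|_{L^p}\lesssim\sqrt{h_j/\lambda}+h_j.$$
The moment bound follows from Lemma A.3(i) and Hölder's inequality.

Put $z_i=\mathcal I^{1/2}(\psi_i-\psi_0)$. Using $|\tanh y-y|\le y^2$, we obtain
$$\mathcal I^{1/2}\Delta_j\psi=\tfrac12\bar E\{(z_1-z_2)(z_1-z_2)'\}\,\mathcal I^{-1/2}S_j+o_P(\sqrt{h_j}).$$
Here $\mathcal I^{-1/2}S_j=O_P(\sqrt{h_j})$. By Lemma A.3(i), the first two conditional moments of $z_1$ and $z_2$ differ by $O_P(\sqrt{h_j})$. It therefore suffices to prove
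$$\operatorname{cov}(z_1\mid\psi_0,Y)=I+o_P(1).\tag{13}$$
We follow the usual Bernstein–von Mises argument (van der Vaart, 1998, Chapter 10). This step does not use $h_j\to0$.

Let $\xi=K_{\psi_0}^{-1/2}Y$. At the parameter $\psi_0+\mathcal I^{-1/2}z$, its covariance is $I+M$ with $M=\sum_kz_kM_k$. Here $\operatorname{tr}(M_kM_l)=2\cdot1_{k=l}$ and $\|M_k\|\lesssim\lambda^{-1/2}$. Uniformly on a fixed ball $|z|\le a$, the log-likelihood ratio is
$$\tfrac12(\xi'M\xi-\operatorname{tr}M)+\tfrac14\operatorname{tr}M^2-\tfrac12\xi'M^2\xi+O\{\|M\|(\|M\|_F^2+|M\xi|^2)\}.$$
Each $\xi'M_kM_l\xi$ has variance $O(1/\lambda)$. The ratio is thus $z'Z-|z|^2/2+o_P(1)$ uniformly on the ball, where $Z=\mathcal I^{-1/2}\nabla\ell(\psi_0)$ and $E|Z|^2=d$.

Let $f$ be the prior density. Since $\mathcal I\asymp H$, a change of variables gives, for some $a_1\lesssim a$,
$$E\int_{|z|\le a}\Big|\frac{f(\psi_0+\mathcal I^{-1/2}z)}{f(\psi_0)}-1\Big|\,dz\lesssim\int_{|z|\le a_1}\|f(\cdot+H^{-1/2}z)-f\|_{L^1(\mathbb R^d)}\,dz.$$
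The right side tends to zero because translation is continuous in $L^1$. Hence the posterior of $z_1$ and the law $N(Z,I)$, both conditioned on the ball, are $o_P(1)$ apart in total variation. Lemma A.2 gives $E|z_1|^4\lesssim1$, so letting $a\to\infty$ proves (13). ∎

### A.5 Proof of Proposition 2.4

The parameter space is an open cone. By linearity and (4), conditions (A1) and (A2) hold on each of its compact subsets.

Choose a compact set $\Psi_0$ of prior mass at least $1-\epsilon$. Choose a compact convex product set $\Psi_1$ in the cone that contains the $2a$-neighborhood of $\Psi_0$, for some $a>0$. Constants in this proof may depend on these sets. The prior $\Pi_1=\Pi(\cdot\mid\Psi_1)$ satisfies the conditions of Theorem 2.1. On $\{\psi_0\in\Psi_0\}$, the joint law under $\Pi$ is bounded above by the joint law under $\Pi_1$. It remains to compare the estimates computed from the two priors.

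Standardize the training data at $(\Sigma,v)=(I,1)$ to obtain $\xi$. Its covariance is $A_0+\sum_k\psi_kA_k$, where $0\preceq A_0\preceq I$ and $\|A_k\|\lesssim1$. By (A2), the Gram matrix $(\operatorname{tr}A_kA_l)_{k,l\ge1}$ is at least $cJI$. Let $\check\psi$ be the unconstrained least squares fit of this covariance to $\xi\xi'$. It is unbiased and quadratic in $\xi$, and under $\psi$ its coordinates have standard deviation $\lesssim(1+|\psi|)/\sqrt J$. The event
$$\mathcal A=\{\operatorname{dist}(\check\psi,\Psi_0)\le a,\ |\xi|\le N\}$$
therefore has probability tending to one, uniformly on $\Psi_0$.

For $\psi\notin\Psi_1$ we bound $\Pr(\mathcal A\mid\psi)$ in two ways. First, $\mathcal A$ forces $|\check\psi-\psi|\gtrsim1+|\psi|$, so (2) gives $\Pr(\mathcal A\mid\psi)\lesssim e^{-c\sqrt J}$.

Second, the eigenvalues of $\sum_k\psi_kA_k$ are nonnegative and $\lesssim|\psi|$, and their squares sum to at least $cJ|\psi|^2$. For large $J$, the eighth largest is therefore at least $|\psi|/\sqrt N$. The projection of $\xi$ on the top eight eigenvectors has density $\lesssim N^2|\psi|^{-4}$, and on $\mathcal A$ it lies in a ball of radius $N$. So $\Pr(\mathcal A\mid\psi)\lesssim N^{10}|\psi|^{-4}$.

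Use the first bound for $|\psi|\le1$ and the geometric mean of the two otherwise. Since $\log N=o(\sqrt J)$,
$$\sup_{\psi\notin\Psi_1}(1+|\psi|)^2\Pr(\mathcal A\mid\psi)=O(N^{-k})\qquad\text{for every fixed }k.\tag{14}$$
The event $\mathcal A$ depends only on the training data. By (14) and Markov's inequality, both posterior expectations of $(1+|\psi|)1_{\psi\notin\Psi_1}$ are $O_P(N^{-k})$ on $\mathcal A$. Replacing $\Pi$ by $\Pi_1$ thus changes the posterior means of $\Sigma$ and $\phi$ by $O_P(N^{-k})$ on $\mathcal A$.

By (11), on $\mathcal A$ the function $m$ is Lipschitz on compact sets, with constant $\lesssim\tau N$. So AXE changes by $O_P(\tau N^{-k})$ for every $k$. For MCV, let $T=x'\beta-m(I,1)$. Then $E(T^2\mid\psi)\lesssim(1+|\psi|)\tau^2$, and Cauchy–Schwarz with (14) gives
$$E(|T|1_{\mathcal A}1_{\psi\notin\Psi_1})=O(\tau N^{-k})\qquad\text{for every }k.$$
On $\mathcal A$, the training posterior mean of $T$ under $\Pi_1$ is $O(\tau N)$. Hence MCV also changes by $O_P(\tau N^{-k})$ for every $k$. All these changes are negligible at the stated rates, and $\epsilon$ was arbitrary. ∎

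### A.6 Proof of Proposition 4.1

All matrices here refer to the training data. If $\|LK_\psi L'\|\lesssim1$, then $D_{-j}\gtrsim\|L(K_{\tilde\psi}-K_\psi)L'\|_F^2$. Taking $L$ to be the projection orthogonal to the columns of $X$ gives $D_{-j}\gtrsim N|\tilde v-v|^2$, by (b).

Let $\tilde X_2$ be the residual of $X_2$ after projection on the columns of $X_1$. Let $\mathcal P$ be the spectral projection of $\tilde X_2'\tilde X_2$ on the eigenvalues that are at least $1/B$. By interlacing and (c), $\operatorname{rank}(I-\mathcal P)\le J/(4B^3)$.

Take $L=\mathcal P\tilde X_2^+$, where $+$ denotes the pseudoinverse. Then $LX_1=0$, $LX_2=\mathcal P$ and $LL'\preceq BI$. With $T=\Sigma_{\tilde\eta}-\Sigma_\eta$, it follows that
$$\|\mathcal PT\mathcal P\|_F\lesssim\sqrt{D_{-j}}+\sqrt{P_2}\,|\tilde v-v|\lesssim\sqrt{D_{-j}}.$$
Finally, (a) and (A1) give
$$\|\mathcal PT\mathcal P\|_F^2\ge\|T\|_F^2-2\operatorname{rank}(I-\mathcal P)\|T\|^2\ge J|\tilde\eta-\eta|^2/(2B).\qquad∎$$

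### A.7 Proof of Proposition 4.2

Proposition 4.1 applies for large $J$. By the comparison in Appendix A.5, we may assume that the prior is supported on a compact rectangle. The upper bounds follow from Theorem 2.1 and Remark 5. By (A2) and Lemma A.1(ii), $\mathcal I\asymp\operatorname{diag}(J,N)$ and $h_j\lesssim1/J+n_j/N$.

(a) Let $s$ be the within-cluster sum of squares of cluster $j$. It enters the posterior only through the factor $e^{-s/(2v)}$. With the cluster mean and the training data fixed,
$$\partial_s\Delta_j\phi=-\tfrac12\operatorname{cov}(\phi,1/v\mid Y)\gtrsim\operatorname{var}(v\mid Y)\ge0.$$
By (13), $\operatorname{var}(v\mid Y)\ge c/N$ with probability tending to one. By monotonicity, the values of $s$ for which this holds and $|\Delta_j\phi|\le t\sqrt{n_j}/N$ have Lebesgue measure $\lesssim t\sqrt{n_j}$.

Given $\psi_0$, the cluster mean and the training data, $s/v_0$ is $\chi^2_{n_j-1}$. Its density at $y$ is $\lesssim y^{-1/2}$ if $n_j=2$, and $\lesssim n_j^{-1/2}$ otherwise. Such a set therefore has probability $\lesssim\sqrt t$ for $t\le1$. This proves (a).

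For the other parts, note that the prediction for a test row is
$$m(\psi)=\frac{\sum_{i\ne j}\omega_i\bar Y_i}{C^{-1}+\sum_{i\ne j}\omega_i},\qquad\omega_i=(\sigma^2+v/n_i)^{-1},$$
whose coefficients are $O(1/J)$. In (6), let $\xi_2$ consist of $n_j-1$ standardized within-cluster contrasts and the standardized residual $\bar Y_j-m(\psi_0)$. For a direction $b=(b_1,b_2)'$, the diagonal of $M_{22}$ consists of $n_j-1$ copies of $b_2/v_0$ and the entry
$$\frac{b_1+b_2/n_j+O(|b|/J)}{\sigma_0^2+v_0/n_j+O(1/J)}.$$
Since $n_j\ge2$, for large $J$ we get
$$\operatorname{var}(b'S_j\mid\psi_0,Y_{-s_j})\ge\tfrac12\|M_{22}\|_F^2\gtrsim b_1^2+n_jb_2^2.\tag{15}$$

(b), (c) Let $b$ be the first column of $\mathcal I^{-1}$. By (1), $\Delta_j\sigma^2=b'S_j+o_P(\sqrt{h_j/J})$. In case (b), $b_1\asymp1/J$ and the remainder is $o_P(1/J)$. The lower bound follows from (15) and (3).

In case (c), the remainder is $o_P(\sqrt{n_j}/N)$. The intercept is a rank-one update of the covariance, so it changes each entry of $\mathcal I$ by $O(1)$. Thus $\mathcal I_{12}=\frac12\sum_i\omega_i^2/n_i+O(1)$. This has order $J$, because $\sum_i1/n_i\ge J^2/N$. Hence $|b_2|=\mathcal I_{12}/\det\mathcal I$ has order $1/N$, and (15) and (3) apply again.

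(d) Let $\bar Y_{(2)}$ and $\bar Y_{(3)}$ be the averages of the training clusters of each size, and let $T=\bar Y_{(2)}-\bar Y_{(3)}$. Then $T\asymp_PJ^{-1/2}$, and
$$m(\psi)=\bar Y_{(3)}+a(\psi)T+e(\psi),\qquad a(\psi)=\frac{\sigma^2+v/3}{2\sigma^2+5v/6},$$
where $e$ and its gradient are uniformly $O_P(1/J)$. The derivative of $a$ in $\sigma^2$ is positive and bounded away from zero.

The plug-in values of $\psi$ from the full and training data differ by $\Delta_j\psi$, apart from the difference between the two posterior variances of $\phi$. By Lemmas A.2 and A.3(i), that difference is $O_P(\sqrt{h_j}/N)$. Both plug-in values are consistent for $\psi_0$. Hence (1) and the mean value theorem give
$$\hat Y^{\rm AXE}-\hat Y^{\rm MCV}=T\,b'S_j+g(Y_{-s_j})+o_P(J^{-3/2}),\qquad b=\mathcal I^{-1}\nabla a(\psi_0),$$
for some function $g$ of the training data. Here $|b|\asymp1/J$. Given $(\psi_0,Y_{-s_j})$, the first two terms form a quadratic polynomial in $\xi_2$, with standard deviation $\gtrsim|T|/J$ by (15). Applying (3) conditionally proves the lower bound. ∎
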